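# A Short Proof of the Attackability Theorem for Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit reward poisoning in combinatorial multi-armed bandits (CMAB). Balasubramanian et al. (2024) showed that the sign of a single gap decides whether an instance is polynomially attackable or polynomially unattackable. We give a simpler proof. The difficult half of the theorem asks for a no-regret learner that resists every cheap attack. We use a greedy learner whose estimates follow gradient steps with a small upward drift. One telescoping inequality then gives both its robustness and its regret bound. The proof needs no confidence intervals, sample counters, union bounds over arms or rounds, or imported regret theorem. We also spell out a convention on which the easy half rests, and show that it cannot be dropped.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among actions whose mean rewards it does not know. In a combinatorial multi-armed bandit (CMAB), each action, called a super arm, reveals the outcomes of a possibly random subset of $m$ base arms (Chen et al., 2016; Wang & Chen, 2017). There can be exponentially many super arms, so useful guarantees must be polynomial in $m$.

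A reward poisoning adversary alters the revealed outcomes in order to steer the learner toward a target set $\mathcal M$ of super arms. Balasubramanian et al. (2024, Theorem 3.6) identified a gap $\Delta_{\mathcal M}$ that determines when this can be done cheaply. If the gap is positive, every no-regret learner can be misled. If it is negative, some no-regret learner cannot.

The first statement takes one paragraph to prove. Their proof of the second analyzes the confidence-bound algorithm CUCB in four stages:

1. Hoeffding's inequality and a union bound control all empirical means.
2. A Chernoff bound and another union bound compare sample sizes with auxiliary triggering counters.
3. A threshold lemma shows that each pulled target has an undersampled arm.
4. A counting argument bounds the number of such pulls.

That CUCB has low regret is a further result, which they take from the literature. This leads to our question:

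> *Can one elementary estimate show both that a learner is robust and that it has low regret?*

### 1.1 Our contribution

We show that it can. The theorem leaves us free to choose the learner, and we choose one that keeps a single number per base arm and never counts samples (Algorithm 1). Its analysis has two steps.

- A chain of inequalities shows that a greedy learner can pull a target only when its squared estimation error is large (Lemma A.2).
- A telescoping sum bounds the total squared error by the attack cost plus a sublinear term (Lemma A.3). One martingale absorbs the randomness of both the outcomes and the triggering.

The same two lemmas give the regret bound, when the second is also applied to the negative part of the error. The only cited result in the proof is the Azuma–Hoeffding inequality. We retain nonlinear rewards, probabilistic triggering, arbitrary target sets, adaptive adversaries and polylogarithmic dependence on the inverse failure probability. The learner is not told the horizon, the budget or the targets.

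### 1.2 Related works

**Adversarial attacks on bandits and reinforcement learning.** Jun et al. (2018) and Liu & Shroff (2019) attack a learner by showing it an environment in which the target is optimal. Attackability was characterized for linear bandits by Wang et al. (2022), for CMAB by Balasubramanian et al. (2024), and for linear MDPs by Aguilar Escamilla et al. (2026). All three robustness proofs go through confidence bounds, and we know of no other proof of the CMAB theorem. We keep two ideas of Balasubramanian et al.: their argument for a positive gap, and their comparison of a target with a rival under masked means.

**Online gradient descent and regression.** The telescoping sum is that of Zinkevich (2003). Cai et al. (2025) show that it extends to proximal comparators, which include the projections onto convex sets used here. Foster & Rakhlin (2020) analyze bandits through cumulative squared prediction error. Replacing triggering indicators by their conditional expectations is the triggering probability equivalence of Liu et al. (2023). Letting an untried action grow more attractive with time goes back at least to Sutton (1990). Our contribution is to combine these ideas into a proof of the attackability theorem.

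## 2 Preliminary

### 2.1 Combinatorial semi-bandit

We use the model of Wang & Chen (2017), as do Balasubramanian et al. (2024).

- **Base arms.** In round $t$, a fresh outcome vector $X_t\in[0,1]^m$ is drawn from a distribution $\mathcal D$ with mean $\mu$.
- **Super arms and triggering.** Before this draw, the learner picks $S_t$ from an action space $\mathbb S$. A set $\tau_t\sim\mathcal D^{\rm trig}(S_t,X_t)$ of base arms is triggered, and their outcomes are revealed. Let $p_i^S$ be the probability that $S$ triggers $i$. Put
$$\mathcal O_S=\{i:p_i^S>0\},\qquad K=\max_S|\mathcal O_S|,\qquad p^*=\inf_{S,\ i\in\mathcal O_S}p_i^S>0.$$
- **Reward.** The expected reward of $S$ is $r_S(\mu)$. An exact oracle returns a maximizer of $S\mapsto r_S(v)$ for any $v\in[0,1]^m$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\mathrm{opt}-r_{S_t}(\mu))$, where $\mathrm{opt}=\max_S r_S(\mu)$.

The model stipulates that being triggered does not bias an arm's outcome. That is, when $S$ is played,
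$$\mathbb E\big[\mathbf 1\{i\in\tau\}X_i\big]=p_i^S\mu_i. \tag{1}$$
It also makes two assumptions on the rewards, for all $S$ and all $v,w\in[0,1]^m$.

**Assumption 1 (Monotonicity).** If $v\le w$ coordinatewise, then $r_S(v)\le r_S(w)$.

**Assumption 2 (1-norm TPM bounded smoothness).** For a constant $B$, we have $|r_S(v)-r_S(w)|\le B\sum_i p_i\,|v_i-w_i|$, where $p_i$ is the probability that $S$ triggers $i$ under an outcome distribution with mean $w$.

In Assumption 2 we use only that $p_i\le1$, and that $p_i=p_i^S$ for the true distribution. We write $x_+=\max\{x,0\}$, and $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The vector $v\odot\mathcal O$ is $v$ with its coordinates outside $\mathcal O$ set to zero.

### 2.2 Threat model

The adversary knows the instance and the history. After seeing $S_t$, $\tau_t$ and the revealed outcomes, it replaces $X_{t,i}$ by a value $\tilde X_{t,i}\in[0,1]$ for each $i\in\tau_t$. The learner receives $\tau_t$ and the replaced values. The cost $C(T)$ is the number of outcomes altered in rounds $1,\dots,T$. We write $N(T)$ for the number of these rounds with $S_t\in\mathcal M$.

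## 3 Polynomial Attackability of CMAB Instances

The definitions below are those of Balasubramanian et al. (2024). Fix a failure probability $\delta\in(0,1)$. Call a learner *no-regret* if there are a constant $\gamma>0$ and a factor $P=\mathrm{poly}(m,1/p^*,K)$ such that, for each $T$ and without attack, $\mathrm{Reg}(T)\le PT^{1-\gamma}$ with probability at least $1-\delta$.

**Definition 3.1 (Polynomially attackable).** An instance is polynomially attackable with respect to $\mathcal M$ if every no-regret learner admits an attack, a constant $\gamma'>0$ and a threshold $T^*=\mathrm{poly}(m,1/p^*,K)$ with the following property. For each $T\ge T^*$, with probability at least $1-\delta$, both $C(T)\le T^{1-\gamma'}$ and $N(T)\ge T-T^{1-\gamma'}$.

**Definition 3.2 (Polynomially unattackable).** An instance is polynomially unattackable with respect to $\mathcal M$ if some no-regret learner has the following property. For every constant $\gamma'>0$ there is $T^*=\mathrm{poly}(m,1/p^*,K)$ such that, for each $T\ge T^*$ and each attack with $C(T)\le T^{1-\gamma'}$, we have $N(T)\le T/2$ with probability at least $1-\delta$.

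**Definition 3.3 (Gap).** Set
$$\Delta_S=r_S(\mu)-\max_{S'\ne S}r_{S'}(\mu\odot\mathcal O_S),\qquad \Delta_{\mathcal M}=\max_{S\in\mathcal M}\Delta_S.$$

**Remark 3.4 (Conventions).** We read these definitions as the original proof does.

**(1)** The polynomials may also involve $B$, $1/|\Delta_{\mathcal M}|$ and $\ln(1/\delta)$. The degree of $T^*$ may depend on $\gamma$ or $\gamma'$.

**(2)** In Definition 3.1, the victim's regret guarantee also covers the *masked environment* of a target $S$. This environment has the same triggered sets, outcomes $X_t\odot\mathcal O_S$, and mean $\mu\odot\mathcal O_S$. If triggering does not depend on the outcomes, it is just the same problem with another outcome distribution. In general the convention is necessary (Example 3.7). The negative-gap case does not use it.

Our robust learner is the following.

> **Algorithm 1: Greedy with upward drift**
>
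> Start from $u_1=(1,\dots,1)$. In round $t=1,2,\dots$:
>
> 1. Play $S_t\in\arg\max_S r_S(u_t)$.
> 2. For every base arm $i$, set
> $$g_{t,i}=\mathbf 1\{i\in\tau_t\}(\tilde X_{t,i}-u_{t,i})+t^{-1/3},\qquad u_{t+1,i}=\min\{1,\ u_{t,i}+g_{t,i}/\sqrt t\}.$$

The update moves each observed coordinate part of the way toward its reported outcome, raises all coordinates slightly, and truncates at $1$. Hence $u_t\in[0,1]^m$ and $|g_{t,i}|\le2$.

**Theorem 3.5 (Polynomial attackability of CMAB; Balasubramanian et al., 2024).** *A CMAB instance is polynomially attackable with respect to $\mathcal M$ when $\Delta_{\mathcal M}>0$, and polynomially unattackable when $\Delta_{\mathcal M}<0$.*

The complete proof is in Appendix A.1. For a negative gap, the idea is to follow the weighted squared error $q_t$ and compare it with $1/\kappa$, where
$$q_t=\sum_i p_i^{S_t}(u_{t,i}-\mu_i)^2,\qquad \kappa=\frac{KB^2}{p^*\Delta_{\mathcal M}^2}.$$
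Every target loses to some rival even if all the arms it cannot trigger are worthless. A greedy learner therefore picks a target only by misjudging arms that the target can trigger, and this forces $q_t\ge1/\kappa$. But these are the arms on which it receives feedback, so gradient steps keep $\sum_t q_t$ below $C(T)+o(T)$. The drift is there only to make the learner explore.

The original proof shows in addition that CUCB itself is robust. The theorem does not require this, but our method recovers it (Appendix A.2). Here CUCB plays greedily with respect to
$$u_{t,i}=\min\Big\{1,\ a+\sqrt{\ln(4mt^3/\delta)/(2n)}\Big\},$$
where $a$ is the mean of the $n$ values reported so far for arm $i$, and $u_{t,i}=1$ if $n=0$.

**Proposition 3.6.** *Suppose $\Delta_{\mathcal M}<0$. For each $T$ and each attack, with probability at least $1-\delta$, CUCB satisfies*
$$N(T)\le\kappa\Big(2C(T)+8m\sqrt{T\ln(4mT^3/\delta)}\Big).$$

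Finally, we show that the positive-gap statement would be false without Remark 3.4(2).

**Example 3.7.** Take independent Bernoulli arms $a,b,c$ and two super arms. The first, $S'$, reveals $a$, reveals $b$ only if $X_a=0$, and pays $\max\{X_a,X_b\}$. The second is the target $S$, which reveals $c$ and pays $X_c/2$. Then
$$r_{S'}(v)=1-(1-v_a)(1-v_b),\qquad r_S(v)=v_c/2,$$
and both assumptions hold with $B=1$. For $\mu=(1,0,1)$ we have $p^*=1$ and $\Delta_S=1/2$. However, $b$ is never triggered, and the adversary cannot change this. Under Algorithm 1 or CUCB we thus have $u_{t,b}=1$ and $r_{S'}(u_t)=1>r_S(u_t)$ in every round. No attack makes either learner pull the target.

## 4 Discussions and Limitation

**Rates.** Algorithm 1 is designed for a short analysis. Its regret bound is of order $T^{5/6}$, whereas CUCB achieves $\tilde O(\sqrt T)$. Our bound on $N(T)$ is incomparable with the original one. Our coefficient of $C(T)$ has no factor $m$ but is quadratic rather than linear in $B/|\Delta_{\mathcal M}|$, and our additive term is a power of $T$ rather than a logarithm. These differences do not affect Theorem 3.5.

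**Limitation.** Like the original theorem, ours assumes an exact oracle and says nothing about $\Delta_{\mathcal M}=0$. Example 3.7 leaves open how to characterize attackability under outcome-dependent triggering when the victim has no guarantee in the masked environment.

## 5 Conclusion

The robustness of a negative-gap instance follows from two facts: each target pull requires a fixed amount of squared estimation error, and each corrupted outcome adds only one unit to the bound on the total error. With a small upward drift, the inequality behind the second fact also proves that the learner has low regret.

## A Missing proofs in Section 3

### A.1 Proof of Theorem 3.5

#### The case $\Delta_{\mathcal M}>0$

This is the argument of Balasubramanian et al. (2024). Choose $S\in\mathcal M$ with $\Delta_S=\Delta_{\mathcal M}$, and report $0$ for every triggered arm outside $\mathcal O_S$. The learner then faces the masked environment. Assumption 2 gives $r_S(\mu\odot\mathcal O_S)=r_S(\mu)$, so every other super arm incurs regret at least $\Delta_S$ there. With probability at least $1-\delta$, at most $PT^{1-\gamma}/\Delta_S$ rounds therefore have $S_t\ne S$. Each of these rounds costs at most $m$, and the others cost nothing. Take $\gamma'=\gamma/2$ and $T^*=(mP/\Delta_S)^{2/\gamma}$. ∎

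#### The case $\Delta_{\mathcal M}<0$

Let $\mathcal F_t$ record everything that happens before $(X_t,\tau_t)$ is drawn, including $u_t$ and $S_t$. We use one standard inequality.

**Proposition A.1 (Hoeffding, 1963; Azuma, 1967).** *If each $Y_t\in[-m,m]$ is $\mathcal F_{t+1}$-measurable, then with probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbb E[Y_t\mid\mathcal F_t]\le\sum_{t\le T}Y_t+m\sqrt{2T\ln(1/\delta)}.$$

The first lemma is deterministic and applies to any greedy learner.

**Lemma A.2.** *Let $u\in[0,1]^m$, let $S$ maximize $r_S(u)$, and put $q=\sum_ip_i^S(u_i-\mu_i)^2$.*

*(a) If $S\in\mathcal M$ and $\Delta_{\mathcal M}<0$, then $q\ge1/\kappa$.*

*(b) In all cases, $\mathrm{opt}-r_S(\mu)\le B\sum_i(\mu_i-u_i)_++B\sqrt{Kq}$.*

*Proof.* For any super arm $S'$ and any $v\in[0,1]^m$, the two assumptions and the choice of $S$ give
$$
\begin{aligned}
r_{S'}(v)-B\sum_i(v_i-u_i)_+&\le r_{S'}(v\wedge u)\le r_{S'}(u)\le r_S(u)\\
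&\le r_S(\mu\vee u)\le r_S(\mu)+B\sum_ip_i^S(u_i-\mu_i)_+.
\end{aligned}
$$
For (a), take $v=\mu\odot\mathcal O_S$, maximize over $S'\neq S$, and apply Cauchy–Schwarz:
$$|\Delta_{\mathcal M}|\le-\Delta_S\le B\sum_{i\in\mathcal O_S}|u_i-\mu_i|\le B\sqrt{Kq/p^*}.$$
For (b), take $v=\mu$, maximize over $S'$, and apply Cauchy–Schwarz with $\sum_ip_i^S\le K$. ∎

The second lemma is the only estimate we need for Algorithm 1. Put $W=m\big(5+\sqrt{2\ln(1/\delta)}\big)$.

**Lemma A.3.** *Run Algorithm 1 under any attack. Let either $e_{t,i}=u_{t,i}-\mu_i$ for all $t,i$, or $e_{t,i}=-(\mu_i-u_{t,i})_+$ for all $t,i$. For either choice and each $T$, with probability at least $1-\delta$,*
$$\sum_{t\le T}\sum_i\Big(p_i^{S_t}e_{t,i}^2-t^{-1/3}e_{t,i}\Big)\le C(T)+W\sqrt T.$$

*Proof.* Fix an arm $i$. Let $I=\{\mu_i\}$ for the first choice and $I=[\mu_i,1]$ for the second. In both cases, $u_{t,i}-e_{t,i}$ is the point of $I$ nearest to $u_{t,i}$. Truncation at $1$ does not increase the distance to this point, so
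$$|e_{t+1,i}|\le|u_{t+1,i}-(u_{t,i}-e_{t,i})|\le|e_{t,i}+g_{t,i}/\sqrt t|.$$
Square, use $|g_{t,i}|\le2$, rearrange and sum over $t$:
$$-\sum_{t\le T}e_{t,i}\,g_{t,i}\le\sum_{t\le T}\frac{\sqrt t}{2}\big(e_{t,i}^2-e_{t+1,i}^2\big)+\sum_{t\le T}\frac2{\sqrt t}\le5\sqrt T. \tag{2}$$
In the last step, the first sum is at most $\frac12\sum_{t\le T}(\sqrt t-\sqrt{t-1})e_{t,i}^2\le\frac12\sqrt T$, and the second is at most $4\sqrt T$.

Now let $Y_t=\sum_{i\in\tau_t}e_{t,i}(u_{t,i}-X_{t,i})\in[-m,m]$, which involves the true outcomes. Sum (2) over the arms and replace each $\tilde X_{t,i}$ by $X_{t,i}$. Each altered outcome changes the total by at most $1$, so
$$\sum_{t\le T}\Big(Y_t-t^{-1/3}\sum_ie_{t,i}\Big)\le C(T)+5m\sqrt T.$$
By (1), for either choice,
$$\mathbb E[Y_t\mid\mathcal F_t]=\sum_ip_i^{S_t}e_{t,i}(u_{t,i}-\mu_i)=\sum_ip_i^{S_t}e_{t,i}^2.$$
Proposition A.1 completes the proof. ∎

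*Proof of Theorem 3.5 when $\Delta_{\mathcal M}<0$.* We check that Algorithm 1 meets both requirements of Definition 3.2.

**Robustness.** Use the first choice in Lemma A.3. Since $e_{t,i}\le1$ and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, with probability at least $1-\delta$,
$$\sum_{t\le T}q_t\le C(T)+2WT^{2/3}. \tag{3}$$
Lemma A.2(a) now gives
$$N(T)\le\kappa\big(C(T)+2WT^{2/3}\big).$$
If $C(T)\le T^{1-\gamma'}$, the right side is at most $T/2$ for all
$$T\ge T^*=\max\big\{(4\kappa)^{1/\gamma'},\ (8\kappa W)^3\big\}.$$
This threshold is polynomial in the required parameters.

**Regret.** Consider any instance of the model, with no attack. For the second choice in Lemma A.3, both terms of each summand are nonnegative, and $t^{-1/3}\ge T^{-1/3}$. Hence, with probability at least $1-\delta$,
$$\sum_{t\le T}\sum_i(\mu_i-u_{t,i})_+\le WT^{5/6}.$$
Sum Lemma A.2(b) over $t$, and apply Cauchy–Schwarz and (3), which holds whatever the gap. Since $2K\le W$, with probability at least $1-2\delta$,
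$$\mathrm{Reg}(T)\le BWT^{5/6}+B\sqrt{KT\cdot2WT^{2/3}}\le2BWT^{5/6}.$$
Replacing $\delta$ by $\delta/2$ shows that Algorithm 1 is no-regret with $\gamma=1/6$. ∎

### A.2 Proof of Proposition 3.6

This part is not needed for Theorem 3.5. Put $L=\ln(4mT^3/\delta)\ge1$. Fix an arm $i$. Let $x_1,x_2,\dots$ be its reported values up to round $T$, and let $a_j$ be the mean of the first $j$ of them, with $a_0=1$. Substituting $a_j=a_{j-1}+(x_j-a_{j-1})/j$ gives the standard identity
$$(a_{j-1}-x_j)^2-(\mu_i-x_j)^2=(j-1)(a_{j-1}-\mu_i)^2-j(a_j-\mu_i)^2+\frac{(a_{j-1}-x_j)^2}{j}.$$
The first two terms on the right telescope, so the left sides sum to at most $\sum_{j\le T}1/j\le2\sqrt T$.

In the round when $x_j$ is reported, CUCB's index is within $\sqrt{L/j}$ of $a_{j-1}$. Replacing $a_{j-1}$ by that index on the left thus adds at most $\sum_{j\le T}2\sqrt{L/j}\le4\sqrt{TL}$. Replacing the reported values by the true ones adds at most $2$ per altered outcome. Summing over the arms, we find that
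$$Z_t=\sum_{i\in\tau_t}\big[(u_{t,i}-X_{t,i})^2-(\mu_i-X_{t,i})^2\big]\in[-m,m]$$
satisfies $\sum_{t\le T}Z_t\le2C(T)+6m\sqrt{TL}$.

By (1), $\mathbb E[Z_t\mid\mathcal F_t]=q_t$. Proposition A.1 therefore gives $\sum_{t\le T}q_t\le2C(T)+8m\sqrt{TL}$ with probability at least $1-\delta$, and Lemma A.2(a) yields the claim. ∎
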